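# THE EXACT CONVERGENCE RATE OF GENERALIZED SIMULATED ANNEALING AT EVERY ENERGY LEVEL

Claude

*Autonomous unpublished manuscript*

We bound from both sides the law of a generalized simulated annealing chain after $N$ iterations, for an arbitrary cooling schedule. This determines, for every level $\eta$, the best exponent $\alpha(\eta)$ for the probability of ending at energy at least $\eta$. It equals the classical exponent $1/D$ for small $\eta$ and can be arbitrarily larger at higher levels. One explicit schedule with $\lceil\log N\rceil$ temperature steps achieves the rate $(\log N/N)^{\alpha(\eta)}$ for all landscapes and all levels, and no schedule chosen independently of the landscape can improve on this order. When the landscape is known, the optimal rate is $N^{-\alpha(\eta)}$, and the number of steps needed to reach it is of order $\log^*N$. We also compute the optimal exponent for any fixed number of steps.

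*Key words and phrases.* Simulated annealing, rare transitions, triangular cooling schedules, state elimination, freezing temperature.

## 1. Introduction.

A generalized simulated annealing algorithm is a Markov chain on a finite set $E$ whose transition probabilities are of order $e^{-\beta V(x,y)}$, the inverse temperature $\beta$ being raised during the run. Its purpose is to find low values of an energy $U$, normalized by $\min U=0$. We study its probability of failure $P(U(X_N)\ge\eta)$ for a given number $N$ of iterations, a given tolerance $\eta$ and the worst initial point.

The infinite schedules for which the algorithm converges were characterized by Hajek [9] and Tsitsiklis [16]; see also [4]. The finite horizon theory is due to Catoni [2, 3] in the reversible case and to Trouvé [15] in general. They showed that the optimal exponent for the probability of missing the ground states is $1/D$, where the difficulty $D$ is read from the cycle decomposition of Freidlin and Wentzell [6]. In [3] the rate $N^{-1/D}$ is reached up to a constant by a schedule tuned to the landscape.

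The closest work to ours is that of Cot and Catoni [5], whose piecewise constant schedules need little or no tuning. With $r$ steps in geometric progression of ratio $\rho$, their Theorem 6.2 gives the exponent $1/(\rho D)$ on bounded families of landscapes. With about $(\log N)^{1+2\varepsilon}$ steps, their Theorem 6.3 gives, on every landscape, a probability of failure
$$O\big(N^{-1/D}(\log N)^{2(1+\varepsilon)(1+1/D)}\big).$$
These bounds were recently applied to parallel trial algorithms in [7].

We improve both the exponent and the logarithmic factor, and prove matching lower bounds. A finite recursion attaches an exponent $\Phi(y)$ to each state, and we put $\alpha(\eta)=\min\{\Phi(y):U(y)\ge\eta\}$. Always $\alpha(\eta)\ge1/D$, and the ratio of the two is unbounded already on five states. Unlike $D$, the exponent $\alpha(\eta)$ cannot be computed from the cycle decomposition. When $\alpha(\eta)$ is finite, the schedule
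$$\beta_n=\frac{rk}{r+1-k}\quad\text{for }(k-1)\frac Nr<n\le k\frac Nr,\qquad k=1,\dots,r=\lceil\log N\rceil,$$
has probability of failure $O((\log N/N)^{\alpha(\eta)})$. The remaining logarithm is unavoidable, even if the landscape is known up to a scale factor between 1 and 2 (Theorem 7.3). A tuned schedule removes it, and no schedule does better than $N^{-\alpha(\eta)}$ (Theorem 6.1). Theorem 7.1 gives the exact exponent for $r$ steps.

All these results follow from one two-sided estimate (Theorems 4.1 and 5.1). It says that each state follows the temperature until the remaining iterations no longer allow an escape from it, and then freezes. This picture is familiar from the work of Huse and Fisher [11] on slowly cooled disordered systems.

On the technical side, we remove the states one at a time, as in the algorithm of Grassmann, Taksar and Heyman [8] and in the renormalization schemes of [14] and [1]. This produces Lyapunov functions and almost invariant measures for a reference chain at fixed temperature. The main obstacle is that the true chain is known only up to constant factors, and we cannot afford to lose a constant at each change of temperature. A related stability problem is studied in [13]. Lemma 3.1 transfers the Lyapunov functions to the true chain and makes them monotone in $\beta$, at the cost of a single constant. It uses geometric weights on sorted values, an idea found in Hendrickx and Tsitsiklis [10]. For the lower bound we apply it to a set-valued dual chain of voter model type, in the spirit of the evolving sets of [12].

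## 2. Formalizing the problem.

### 2.1. The generalized simulated annealing chain.

We work under the hypotheses of [5]. The set $E$ has $m\ge2$ points. The transition matrices $(p_\beta)_{\beta\ge0}$ satisfy, for some $a\in(0,1]$ and some $V:E\times E\to[0,\infty]$,
$$a\,e^{-\beta V(x,y)}\le p_\beta(x,y)\le a^{-1}e^{-\beta V(x,y)}.\tag{1}$$
Here $e^{-\beta\infty}=0$, even for $\beta=0$. The rate function $V$ is irreducible: any point leads to any other by a path of finite cost. Neither reversibility nor regularity in $\beta$ is assumed.

The word "constant" and the letters $c,C$ refer to positive numbers depending only on $a$ and $m$. They may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The letter $K$ denotes a positive number which may also depend on $V$.

By [5, Lemma 2.1], the invariant law of $p_\beta$ is $\asymp e^{-\beta U}$, where the virtual energy $U$ depends only on $V$ and has minimum $0$. Let $B=\{U=0\}$, and assume $B\ne E$. The height of an arrow $x\to z$ is $U(x)+V(x,z)$. For $x\ne y$, let $H(x,y)$ be the minimum, over paths from $x$ to $y$, of the largest height of an arrow of the path. With $H(x,B)=\min_{y\in B}H(x,y)$, the critical depth and the difficulty are
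$$H_1=\max_{x\notin B}\big(H(x,B)-U(x)\big),\qquad D=\max_{x\notin B}\frac{H(x,B)-U(x)}{U(x)}.$$

A *cooling schedule* of length $N$ is a sequence $0\le\beta_1\le\dots\le\beta_N<\infty$. Its *number of steps* is its number of distinct values. We set $\beta_0=0$. The annealing chain moves from $X_{n-1}$ to $X_n$ according to $p_{\beta_n}$. Put
$$q_N(A)=\max_{x\in E}P(X_N\in A\mid X_0=x),\qquad q_N(y)=q_N(\{y\}).$$
The probability of failure is $q_N(U\ge\eta)$. Since $q_N(A)\asymp\max_{y\in A}q_N(y)$, it is enough to study single states.

### 2.2. Elimination of the states.

Start from $E_m=E$ and $V_m=V$. For $j=m,\dots,2$, let
$$h_j=\min\{V_j(x,z):x,z\in E_j,\ x\ne z\}.$$
Choose a minimizing pair and give the name $j$ to its first point. Put $E_{j-1}=E_j\setminus\{j\}$ and
$$V_{j-1}(x,z)=\min\{V_j(x,z),\ V_j(x,j)+V_j(j,z)-h_j\},\qquad x,z\in E_{j-1}.$$
The last point is named $1$, so that $E_j=\{1,\dots,j\}$. We call $h_j$ the *depth* of $j$, and set $h_1=\infty$.

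Each $V_{j-1}$ is irreducible, and its off-diagonal values are at least $h_j$. Hence $\infty>h_2\ge\dots\ge h_m\ge0$. For $i<j$, define
$$W(i,j)=V_j(i,j)-h_j\ge0,$$
and write $i\prec j$ if $i<j$ and $W(i,j)<\infty$. By irreducibility, each $j\ge2$ has some $i\prec j$.

We perform the same elimination on the reference matrix
$$\tilde p_\beta(x,y)=e^{-\beta V(x,y)}\Big/\sum_ze^{-\beta V(x,z)}.$$
Summing (1) shows that the denominator lies in $[a,a^{-1}]$. Thus $\tilde p_\beta$ satisfies (1), and $\tilde p_\beta\asymp p_\beta$. Given $\lambda\ge0$, put $Q_m=(1+\lambda)\tilde p_\beta$ and
$$d_j=1-Q_j(j,j),\qquad Q_{j-1}(x,z)=Q_j(x,z)+\frac{Q_j(x,j)Q_j(j,z)}{d_j},\quad x,z<j.$$

**Lemma 2.1.** *There is a constant $\varepsilon\in(0,1]$ with the following property. Let $1\le k\le m$ and $0\le\lambda\le\varepsilon e^{-\beta h_k}$. Then $Q_m,\dots,Q_k$ are well defined, they are stochastic if $\lambda=0$, and*
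$$Q_j\asymp e^{-\beta V_j}\quad(j\ge k),\qquad d_j\asymp e^{-\beta h_j}\quad(j\ge k\vee2).$$
*Extend a function $u$ and a measure $\pi$ from $E_k$ to $E$ by*
$$u(j)=\frac1{d_j}\sum_{z<j}Q_j(j,z)u(z),\qquad\pi(j)=\frac1{d_j}\sum_{i<j}\pi(i)Q_j(i,j),\qquad j>k.\tag{2}$$
*Then, for $j\ge k$, we have $Q_ju=Q_ku$ and $\pi Q_j=\pi Q_k$ on $E_k$, while $Q_ju=u$ and $\pi Q_j=\pi$ on $E_j\setminus E_k$.*

**Proof.** Let $1+\delta_j(x)$ be the sum of row $x$ of $Q_j$. We show by downward induction that $Q_j\asymp e^{-\beta V_j}$ and $0\le\delta_j\le C\lambda$, with constants independent of $\varepsilon$. This is clear for $j=m$.

Assume it for some $j\ge k\vee2$. Then
$$d_j=\sum_{z<j}Q_j(j,z)-\delta_j(j).$$
The sum is $\asymp e^{-\beta h_j}$, and $\delta_j(j)\le C\varepsilon e^{-\beta h_j}$. For $\varepsilon$ small enough, $d_j$ is therefore at least half of the sum, and $d_j\asymp e^{-\beta h_j}$. The estimate for $Q_{j-1}$ follows from its definition. Moreover
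$$\delta_{j-1}(x)=\delta_j(x)+\frac{Q_j(x,j)}{d_j}\,\delta_j(j),\qquad\frac{Q_j(x,j)}{d_j}\asymp e^{-\beta W(x,j)}\le1.$$
This completes the induction, which puts fewer than $m$ restrictions on $\varepsilon$.

For $j>k$, formula (2) gives $Q_ju(j)=u(j)$, and $Q_ju=Q_{j-1}u$ on $E_{j-1}$. The same identities hold for $\pi$. The last assertion follows by induction on $j$. □

### 2.3. Frozen energies.

We use the conventions $1/0=\infty$, $1/\infty=0$ and $\infty\cdot0=0$. For $b=(b_2,\dots,b_m)\in[0,\infty]^{m-1}$, define
$$U_b(1)=0,\qquad U_b(j)=\min_{i\prec j}\{U_b(i)+b_jW(i,j)\}.\tag{3}$$
Thus $U_b(j)$ is the least cost $\sum_tb_{j_t}W(j_{t-1},j_t)$ of a *route* $1=j_0\prec\dots\prec j_l=j$. It is nondecreasing and positively homogeneous in $b$. One may think of $b_j$ as an inverse temperature proper to the state $j$.

The exponents of this paper are
$$\Phi=U_{(1/h_2,\dots,1/h_m)},\qquad\alpha(\eta)=\min_{U(y)\ge\eta}\Phi(y),\quad0<\eta\le\max U.$$
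For $\underline h\ge0$, we also let $\Phi^{\underline h}$ be $U_b$ with $b_j=1/(h_j\vee\underline h)$, so that $\Phi^0=\Phi$. The next lemma relates these quantities to the classical ones.

**Lemma 2.2.**

(i) *$U=U_{(1,\dots,1)}$, and every $U_b$ vanishes on $B$.*

(ii) *$h_j\le H_1$ for $j\notin B$, and $D=\max_{j\notin B}h_j/U(j)$.*

(iii) *For $y\notin B$, we have $\Phi^{\underline h}(y)\ge\min\{1/D,\,U(y)/\underline h\}$ and $\Phi(y)\le U(y)/h_y$.*

*Consequently $\alpha(\eta)\ge1/D$, with equality when $\eta\le\min_{E\setminus B}U$.*

**Example.** Consider the Metropolis chain on a path of five points, each neighbour being proposed with probability $1/4$. Let $0<\delta\le1$ and let the energies be
$$(0,\ 11+\delta,\ 11,\ 15,\ 10).$$
Call $o,x,y$ the points of energies $0,10,11$. The two local maxima have depth $0$ and $\Phi=\infty$. We find $h_y=\delta$, $h_x=5$, $W(o,x)=10$, $W(o,y)=11$ and $W(x,y)=5-\delta$. Therefore
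$$\frac1D=\Phi(x)=2,\qquad\alpha(11)=\Phi(y)=\min\Big\{\frac{11}\delta,\ 2+\frac{5-\delta}\delta\Big\}=1+\frac5\delta.$$
Now exchange the positions of $o$ and $y$. The functions $U$ and $H$ are unchanged, and so are the cycles and their depths. But $W(x,y)$ becomes infinite, and $\alpha(11)=11/\delta$. In the first landscape, the mass leaking out of $x$ passes through $y$, which the cycle decomposition does not record.

**Proof of Lemma 2.2.** (i) Apply Lemma 2.1 with $k=1$, $\lambda=0$ and $\pi(1)=1$. The restriction of $\pi$ to $E_j$ is invariant for $Q_j$, and $\pi\asymp\exp(-\beta U_{(1,\dots,1)})$. In particular $\pi(E)\asymp1$. Since $Q_m=\tilde p_\beta$, we get $U=U_{(1,\dots,1)}$. Each point of $B$ is then the end of a route along which $W$ vanishes.

(ii) Give the arrows of $E_j$ the heights $\mathcal H_j(x,z)=U(x)+V_j(x,z)$. Define $H^{(j)}$ from them as $H=H^{(m)}$ was defined.

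The flux $\pi(x)Q_j(x,z)\asymp e^{-\beta\mathcal H_j(x,z)}$ is balanced across every cut. Letting $\beta\to\infty$, the lowest arrow leaving a subset of $E_j$ and the lowest arrow entering it have the same height. Now $H^{(j)}(x,z)$ is the maximum, over sets containing $x$ but not $z$, of the height of the lowest outgoing arrow. So $H^{(j)}$ is symmetric.

We claim that $H^{(j-1)}=H^{(j)}$ on $E_{j-1}$. By (i), the lowest arrow $x^*\to j$ entering $j$ and the lowest arrow $j\to z^*$ leaving $j$ in $E_j$ both have height $\mathcal H^*=U(j)+h_j$. We have
$$\mathcal H_{j-1}(x,z)=\min\{\mathcal H_j(x,z),\ \mathcal H_j(x,j)+\mathcal H_j(j,z)-\mathcal H^*\}.$$
The second term is at least $\mathcal H_j(x,j)\vee\mathcal H_j(j,z)$, so $H^{(j-1)}\ge H^{(j)}$. Conversely,
$$\mathcal H_{j-1}(x,z^*)\le\mathcal H_j(x,j),\qquad\mathcal H_{j-1}(x^*,z^*)\le\mathcal H^*,\qquad\mathcal H_{j-1}(x^*,z)\le\mathcal H_j(j,z).$$
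By the symmetry of $H^{(j-1)}$, a passage $x\to j\to z$ can be replaced by a path in $E_{j-1}$ through $x,z^*,x^*,z$ which is no higher. This proves the claim. It follows that
$$U(j)+h_j\le H(j,i)=H(i,j)\le U(i)+W(i,j)+h_j,\qquad i<j.\tag{4}$$

Fix $j\notin B$. We show by induction on $g\in B$ that $H(j,g)\ge U(j)+h_j$. For $g<j$ this is (4). For $g>j$, there is $g'\prec g$ in $B$ with $W(g',g)=0$, and (4) gives $H(g,g')\le h_g\le h_j$. Hence
$$U(j)+h_j\le H(j,g')\le H(j,g)\vee h_j,$$
and we conclude because $U(j)>0$. Thus $h_j\le H_1$, and $D':=\max_{j\notin B}h_j/U(j)$ is at most $D$.

For the reverse inequality, take $x\notin B$ and a route realizing $U(x)$ in (i). Each of its arrows $(i,j)$ satisfies $U(j)=U(i)+W(i,j)\le U(x)$. After the last point of the route in $B$, (4) gives $H(j,i)\le U(j)+h_j\le(1+D')U(x)$. So $H(x,B)\le(1+D')U(x)$, and $D\le D'$.

(iii) On any route to $y$, let $i$ be the last point in $B$ and $j$ the next point. By (i), $W(i,j)\ge U(j)>0$, and the values of $W$ from $i$ onwards add up to at least $U(y)$. If $h_j\ge\underline h$, the arrow $(i,j)$ costs at least $U(j)/h_j\ge1/D$. Otherwise all depths from $j$ onwards are below $\underline h$, and the route costs at least $U(y)/\underline h$. The bound on $\Phi(y)$ follows from (i), since $h_j\ge h_y$ for $j\le y$. □

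### 2.4. Freezing temperatures.

Fix a cooling schedule. For $0\le n\le N$ and real $s\ge1$, put
$$\Lambda_j(n)=\sum_{t=n+1}^Ne^{-\beta_th_j},\qquad n_j(s)=\min\{n:\Lambda_j(n)<s\},\qquad b_j(s)=\beta_{n_j(s)}.$$
After time $n_j(s)$, the schedule leaves room for fewer than $s$ crossings of a barrier of height $h_j$. The time $n_j(s)$ is nondecreasing in $j$ and nonincreasing in $s$. Note that $\Lambda_1=0$ and $n_1(s)=0$. We write $b(s)=(b_2(s),\dots,b_m(s))$.

We will use two simple facts, valid for $j\ge2$. First,
$$h_jb_j(s)\le\log(N/s),\qquad1\le s\le N.\tag{5}$$
Indeed, if $n=n_j(s)\ge1$, then $s\le\Lambda_j(n-1)\le Ne^{-\beta_nh_j}$, and otherwise $b_j(s)=0$. Second, if the schedule takes the value $\gamma$ at least $L$ times, then
$$Le^{-\gamma h_j}\ge s\quad\Longrightarrow\quad b_j(s)\ge\gamma.\tag{6}$$

## 3. Comparison with the reference chain.

Call a function of $\beta$ *tame* if it is the quotient of two sums $\sum_ia_ie^{\xi_i\beta}$, each with at most $C$ terms, and the denominator does not vanish. No bound is imposed on the real numbers $a_i,\xi_i$. Tameness is preserved, with a larger constant, by a bounded number of sums, products, derivatives and divisions by nonvanishing tame functions. By Rolle's theorem, an exponential sum with $l$ terms either vanishes identically or has fewer than $l$ zeros. So a tame function vanishes identically or has at most $C$ zeros.

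A family of functions $u_\beta:\mathcal X\to\mathbb R_+$, $\beta\ge0$, is *admissible* if two conditions hold. Each $\beta\mapsto u_\beta(x)$ is tame, and is either identically zero or everywhere positive. Moreover $u_{\beta'}\le Cu_\beta$ whenever $\beta'\ge\beta$.

**Lemma 3.1** (Monotone Lyapunov functions). *Let $|\mathcal X|\le2^m$, let $R_\beta\asymp\tilde R_\beta$ be stochastic matrices on $\mathcal X$, and let $(u_\beta)$ be admissible. Put $\Delta_\beta=\tilde R_\beta u_\beta-u_\beta$. There are functions $v_\beta\asymp u_\beta$ and $w_\beta\asymp u_\beta$, pointwise nonincreasing in $\beta$, such that*
$$R_\beta v_\beta-v_\beta\le C\Delta_\beta^+-c\Delta_\beta^-,\qquad R_\beta w_\beta-w_\beta\ge-C\Delta_\beta^-.$$

**Proof.** Let $L\ge1$ be a constant with $L^{-1}\tilde R_\beta\le R_\beta\le L\tilde R_\beta$. For $\zeta=L^{-2}$ or $\zeta=L^2$, put
$$f_\beta(x)=\int_0^{u_\beta(x)}\zeta^{\#\{z:\,u_\beta(z)\le t\}}\,dt.$$
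Then $f_\beta\asymp u_\beta$. Fix $\beta$ and $x$, and drop the index $\beta$. Let $\sigma=\zeta^{\#\{z:\,u(z)<u(x)\}}$, so that $\sigma\asymp1$, and let $g(z)=u(z)-u(x)$.

If $\zeta=L^{-2}$, the integrand is at least $\sigma$ for $t<u(x)$ and at most $\zeta\sigma$ for $t\ge u(x)$. Hence $f(z)-f(x)\le\sigma(\zeta g^+(z)-g^-(z))$, and
$$Rf(x)-f(x)\le\sigma\big(\zeta L\,\tilde Rg^+(x)-L^{-1}\tilde Rg^-(x)\big)=\sigma L^{-1}\Delta(x).$$
If $\zeta=L^2$, the bounds on the integrand are reversed, and
$$Rf(x)-f(x)\ge\sigma\big(\zeta L^{-1}\tilde Rg^+(x)-L\,\tilde Rg^-(x)\big)=\sigma L\,\Delta(x).$$
So the two versions of $f$ satisfy the two required inequalities. It remains to make them monotone.

Each $f_\beta(x)$ is continuous in $\beta$. Removing at most $C$ points from $\mathbb R_+$ leaves intervals on which every difference $u_\beta(z)-u_\beta(z')$ has a fixed sign, possibly zero. On such an interval, $f_\beta(x)$ is a fixed linear combination of the $u_\beta(z)$, and so it is tame. After removing at most $C$ further points, every $f_\beta(x)$ is monotone on each interval.

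Since $f\asymp u$, we have $f_{\beta'}\le Cf_\beta$ for $\beta'\ge\beta$. So $\log f_\beta(x)$ increases by at most a constant on each interval. Let $F(\beta)$ be the sum of the positive variations on $[0,\beta]$ of the functions $\log f_\cdot(x)$, over those $x$ for which $u_\cdot(x)>0$. Then $0\le F\le C$, and $e^{-F(\beta)}f_\beta$ is nonincreasing in $\beta$. The factor $e^{-F(\beta)}$ does not depend on $x$, so it changes only the constants in the inequalities. This defines $v$ and $w$. □

## 4. An upper bound for the marginal distributions of the annealing chain.

**Theorem 4.1.** *For any cooling schedule and any $y\in E$,*
$$q_N(y)\le C\sup_{s\ge1}\exp\big(-cs-U_{b(s)}(y)\big).$$

The proof compares the law of the chain with a triangular linear system, by means of the following lemma.

**Lemma 4.2.** *There is a constant $c_0\le1$ with the following property. For each $k\ge2$ there are functions $0\le v_\beta\le C$ on $E$, nonincreasing in $\beta$, such that $v_\beta(k)\ge c$ and*
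$$p_\beta v_\beta\le(1-c_0e^{-\beta h_k})\,v_\beta+Ce^{-\beta h_k}\sum_{i\prec k}e^{-\beta W(i,k)}\mathbf 1_{\{i\}}.$$

**Proof.** Apply Lemma 2.1 with $\lambda=\varepsilon e^{-\beta h_k}$. Let $u_\beta$ be the extension (2) of the function $\mathbf 1_{\{k\}}$ on $E_k$. The coefficients in (2) are tame, and
$$Q_j(j,z)/d_j\asymp e^{-\beta(V_j(j,z)-h_j)},\qquad V_j(j,z)\ge h_j.$$
By induction on $j$, we get $u_\beta(j)\asymp e^{-\beta g(j)}$ for some $g(j)\in[0,\infty]$. So $(u_\beta)$ is admissible and bounded by a constant.

By Lemma 2.1, $(1+\lambda)\tilde p_\beta u_\beta(x)$ equals $u_\beta(x)$ for $x>k$, and equals $Q_k(x,k)$ for $x\le k$. Also $Q_k(k,k)\le1=u_\beta(k)$. Hence $\Delta_\beta=\tilde p_\beta u_\beta-u_\beta$ satisfies $\Delta_\beta\le-\lambda u_\beta/2$ on $\{k,\dots,m\}$. For $i<k$, we have $u_\beta(i)=0$ and
$$0\le\Delta_\beta(i)\le Ce^{-\beta(h_k+W(i,k))}.$$
Lemma 3.1, with $R_\beta=p_\beta$ and $\tilde R_\beta=\tilde p_\beta$, provides $v_\beta$. □

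**Proof of Theorem 4.1.** Let $\nu_n$ be the law of $X_n$, for an arbitrary initial point. Put $\kappa=c_0/(2m)$ and
$$J(k)=\inf_{s\ge1}\{\kappa s+U_{b(s)}(k)\}.$$
For $s=1+\Lambda_k(0)$, we have $b_j(s)=0$ for all $j\le k$. Therefore
$$J(k)\le\kappa+\kappa\Lambda_k(0).\tag{7}$$
If $s\ge1$ and $s'=s+\Lambda_k(n)$, then $b(s')\le b(s)$ and $b_k(s')\le\beta_n$. By (3),
$$J(k)\le J(i)+\beta_nW(i,k)+\kappa\Lambda_k(n),\qquad i\prec k.\tag{8}$$

We prove by induction on $k$ that
$$\nu_n(k)\le C\exp\big(-J(k)+k\kappa\Lambda_k(n)\big),\qquad0\le n\le N.\tag{9}$$
The case $n=N$ is the theorem. For $k=1$, (9) holds because $J(1)=\kappa$.

Let $k\ge2$, and take $v_\beta$ from Lemma 4.2. Put $\epsilon_n=e^{-\beta_nh_k}$ and $Y_n=\nu_n(v_{\beta_n})$. Since $v_{\beta_n}\le v_{\beta_{n-1}}$,
$$Y_n\le(1-c_0\epsilon_n)Y_{n-1}+C\epsilon_n\sum_{i\prec k}e^{-\beta_nW(i,k)}\nu_{n-1}(i).$$
For $i\prec k$ we have $\Lambda_i(n-1)\le\Lambda_k(n)+1$. The induction hypothesis and (8) then give
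$$e^{-\beta_nW(i,k)}\nu_{n-1}(i)\le C\exp\big(-J(k)+k\kappa\Lambda_k(n)\big).$$
Thus $Z_n=Y_n\exp(J(k)-k\kappa\Lambda_k(n))$ satisfies
$$Z_n\le(1-c_0\epsilon_n)e^{k\kappa\epsilon_n}Z_{n-1}+C\epsilon_n\le(1-c_0\epsilon_n/4)Z_{n-1}+C\epsilon_n.$$
It follows that $Z_n\le Z_0\vee(4C/c_0)$ for all $n$. By (7), $Z_0$ is bounded by a constant. Since $\nu_n(k)\le CY_n$, this proves (9). □

## 5. A lower bound for the marginal distributions of the annealing chain.

Let $\hat b_j(s)=b_j(s)$ if $h_j>0$, and $\hat b_j(s)=\beta_N$ if $h_j=0$. Note that $\hat b(1)=b(1)$.

**Theorem 5.1.** *For any cooling schedule and any $y\in E$,*
$$q_N(y)\ge c\sup_{s\ge1}\exp\big(-Cs-U_{\hat b(s)}(y)\big).$$
*If $V(x,x)=0$ for all $x$, the same holds with $b(s)$ in place of $\hat b(s)$.*

**Remark.** If $h_y>0$, then $U_{\hat b(s)}(y)=U_{b(s)}(y)$. So Theorems 4.1 and 5.1 differ only by their constants at all states of positive depth, and at all states when $V$ vanishes on the diagonal. These constants depend neither on $V$, nor on $N$, nor on the schedule.

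**Proof.** Let $\nu_n$ be the law of $X_n$ when $X_0$ is uniform, so that $q_N(y)\ge\nu_N(y)$. Fix $s\ge1$. Put $n_k=n_k(s)$, except that for the first assertion we put $n_k=N$ when $h_k=0$. Then
$$0=n_1\le\dots\le n_m\le n_{m+1}:=N.$$
Let $b_k=\beta_{n_k}$. We must show that $\nu_N\ge ce^{-Cs}e^{-U_b}$.

*Almost invariant measures.* For $1\le k\le m$, let $\pi^k_\beta$ be equal to $e^{-U_b}$ on $E_k$, and extend it by (2) with $\lambda=0$. Since $Q_j(i,j)/d_j\asymp e^{-\beta W(i,j)}$,
$$\pi^k_\beta\asymp\exp\big(-U_{(b_2,\dots,b_k,\beta,\dots,\beta)}\big).\tag{10}$$
In particular $\pi^1_0\asymp\nu_0$ and $\pi^m_\beta=e^{-U_b}$. For $k<m$ we also have $\pi^k_{b_{k+1}}\asymp\pi^{k+1}_{b_{k+1}}$. It is therefore enough to prove, for each $k$ and each $\theta>0$, that
$$\nu_{n_k}\ge\theta\,\pi^k_{\beta_{n_k}}\quad\Longrightarrow\quad\nu_{n_{k+1}}\ge ce^{-Cs}\theta\,\pi^k_{\beta_{n_{k+1}}}.\tag{11}$$

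We may assume $n_k<n_{k+1}$. Then either $h_k>0$, or $V$ vanishes on the diagonal. The matrix $Q_k$ is stochastic, and its off-diagonal entries are at most $Ce^{-\beta h_k}$. So $Q_k(j,j)\ge1-Ce^{-\beta h_k}$ for $j\le k$.

Moreover $V_k(j,j)=0$. If $h_k>0$, this follows by letting $\beta\to\infty$ in the last inequality. In the other case, it follows from $0\le V_k\le V$. Hence also $Q_k(j,j)\ge c$, and Lemma 2.1 gives
$$\pi^k_\beta\,\tilde p_\beta\ge\max\{1-Ce^{-\beta h_k},\,c\}\,\pi^k_\beta.\tag{12}$$

*The dual chain.* On the set $\mathcal X$ of subsets of $E$, define the stochastic matrix
$$R_\beta(A,A')=\prod_{x\in A'}p_\beta(x,A)\prod_{x\notin A'}p_\beta(x,E\setminus A).$$
Under $R_\beta(A,\cdot)$, the point $x$ belongs to $A'$ with probability $p_\beta(x,A)$. Viewing a measure $\nu$ on $E$ as a function on $\mathcal X$, we obtain
$$(R_\beta\nu)(A)=(\nu p_\beta)(A).\tag{13}$$
Define $\tilde R_\beta$ from $\tilde p_\beta$ in the same way. It satisfies the analogue of (13), and $R_\beta\asymp\tilde R_\beta$.

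By (2) and (10), the family $u_\beta(A)=\pi^k_\beta(A)$ is admissible. Let $w_\beta\asymp u_\beta$ be given by Lemma 3.1. By (12), $\Delta_\beta^-\le Ce^{-\beta h_k}u_\beta$, so that
$$R_\beta w_\beta\ge(1-Ce^{-\beta h_k})w_\beta.$$
Since $R_\beta w_\beta\asymp\tilde R_\beta u_\beta$, (12) also gives $R_\beta w_\beta\ge cw_\beta$. These two bounds together yield, with a larger constant,
$$R_\beta w_\beta\ge\exp(-Ce^{-\beta h_k})\,w_\beta.$$

Suppose that $\nu_{n-1}\ge\theta'w_{\beta_{n-1}}$ on $\mathcal X$. By monotonicity, $\nu_{n-1}\ge\theta'w_{\beta_n}$. By (13),
$$\nu_n\ge\theta'\exp(-Ce^{-\beta_nh_k})\,w_{\beta_n}\quad\text{on }\mathcal X.$$
We iterate this for $n_k<n\le n_{k+1}$. The product of the factors is at least $\exp(-C\Lambda_k(n_k))\ge e^{-Cs}$. Using $w\asymp u$ at the two ends of the time interval gives (11). □

## 6. Optimal rate of convergence at each energy level.

Let $\tau_0=1$, $\tau_{l+1}=e^{\tau_l}$ and $\log^*N=\min\{l:\tau_l\ge N\}$.

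**Theorem 6.1** (Optimal convergence rate).

(i) *Every cooling schedule of length $N\ge2$ satisfies $q_N(y)\ge cN^{-\Phi(y)}$ for all $y$.*

(ii) *For $N\ge3m$, there is a schedule with at most $m\log^*N$ steps, depending only on $N$ and $h_2,\dots,h_m$, such that*
$$q_N(y)\le KN^{-\Phi(y)}\ \text{ if }\Phi(y)<\infty,\qquad q_N(y)\le Ke^{-(\log N)^2/K}\ \text{ otherwise}.$$

(iii) *Let $0<\Phi(y)<\infty$ and $A>0$. Every schedule with $q_N(y)\le AN^{-\Phi(y)}$ has at least $\log^*N-K_A$ steps, where $K_A$ depends only on $a$, $V$ and $A$.*

*In particular, if $\alpha(\eta)<\infty$, then for $N\ge3m$,*
$$cN^{-\alpha(\eta)}\le\inf_{\beta_1\le\dots\le\beta_N}q_N(U\ge\eta)\le KN^{-\alpha(\eta)}.$$

**Remarks.** For $\eta\le\min_{E\setminus B}U$, the exponent is the one found in [3] and [15]. The theorem shows that $\Phi$ does not depend on how ties are broken in Section 2.2. It also shows that the different levels do not compete: one schedule is optimal for all of them.

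The upper bound rests on the following lemma, which will be used again in Section 7.

**Lemma 6.2.** *Let $M\ge1$ and $K_0>0$. Assume that, for $1\le s\le M$ and $j\ge2$,*
$$h_jb_j(s)\ge\log M-K_0\sqrt s\ \text{ if }h_j>0,\qquad b_j(s)\ge(\log M)^2\ \text{ if }h_j=0.$$
*Then $q_N(y)\le KM^{-\Phi(y)}$ if $\Phi(y)<\infty$, and $q_N(y)\le Ke^{-(\log M)^2/K}$ otherwise. Here $K$ depends only on $a$, $V$ and $K_0$.*

**Proof.** Let $\omega$ be the least positive value of $W$. Take $s\le M$ and a route to $y$. If the route has an arrow $(i,j)$ with $W(i,j)>0$ and $h_j=0$, its cost for $b(s)$ is at least $\omega(\log M)^2$. Otherwise $\Phi(y)<\infty$, and its cost is at least $\Phi(y)(\log M-K_0\sqrt s)^+$. Theorem 4.1 gives
$$q_N(y)\le CM^{-\Phi(y)}\sup_{s\ge1}e^{K_0\Phi(y)\sqrt s-cs}+Ce^{-\omega(\log M)^2}+Ce^{-cM},$$
the first term being absent when $\Phi(y)=\infty$. The supremum is finite, and the lemma follows. □

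**Proof of Theorem 6.1.** (i) Take $s=1$ in Theorem 5.1. By (5), $U_{b(1)}\le\Phi\log N$.

(ii) Let $M=\lfloor N/(3m)\rfloor$. For each $j\ge2$ with $h_j>0$, and each $l$ with $\tau_l^3\le M$, allot $\lceil M/\tau_l\rceil$ iterations to the inverse temperature
$$h_j^{-1}\log(M/\tau_l^3).$$
Since $\sum_l1/\tau_l<3/2$, this uses at most $3(m-1)M$ iterations. Allot the remaining ones, of which there are at least $M$, to the value $(\log M)^2$. Arrange all the values in increasing order. There are at most $(m-1)\log^*N+1$ steps.

Given $1\le s\le M$, let $l$ be the least index with $\tau_l^2\ge s$. Then $\log\tau_l\le\sqrt s$. For $h_j>0$, we have
$$h_jb_j(s)\ge\log M-3\log\tau_l.$$
This follows from (6) if $\tau_l^3\le M$, and is trivial otherwise. For $h_j=0$, (6) gives $b_j(s)\ge(\log M)^2$. So Lemma 6.2 applies with $K_0=3$, and $M\ge N/(6m)$.

(iii) On a route realizing $\Phi(y)$, every arrow ending at depth $0$ has $W=0$. Some arrow $(i,j)$ of this route has $\phi=W(i,j)/h_j\in(0,\infty)$. Put $\chi(s)=\log N-h_jb_j(s)$. Applying (5) to the other arrows, we get
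$$U_{\hat b(s)}(y)\le\Phi(y)\log N-\phi\,\chi(s),\qquad1\le s\le N.$$
Theorem 5.1 then gives $c\exp(\phi\chi(s)-Cs)\le A$. Together with (5), this shows that
$$\log s\le\chi(s)\le K_1s,\qquad1\le s\le N,$$
where $K_1\ge1$ depends only on $a$, $V$ and $A$.

Let $s_0=1$ and $s_{l+1}=\exp(2K_1s_l)$, and let $L$ be the last index with $s_L\le N$. For $l<L$, we have $\chi(s_{l+1})\ge2K_1s_l>\chi(s_l)$. Hence $b_j(s_0)>\dots>b_j(s_L)\ge0$, and the schedule has at least $L$ steps.

Finally, $\sigma_l=4K_1s_l$ satisfies $\sigma_{l+1}=4K_1e^{\sigma_l/2}\le e^{\sigma_l}$. Choose $l_0$ with $\tau_{l_0}\ge4K_1$. Then $N<s_{L+1}\le\tau_{L+1+l_0}$, so $L\ge\log^*N-1-l_0$. □

## 7. Rate of convergence with robust piecewise constant schedules.

The schedules constructed in this section have the form used in [5]:
$$\beta_n=\gamma_k\quad\text{for }(k-1)\frac Nr<n\le k\frac Nr,\qquad k=1,\dots,r.\tag{14}$$
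Each step contains at least $M=\lfloor N/r\rfloor$ iterations.

For a finite set $T\subset[0,\infty)$, let $\lceil h\rceil_T$ be the least element of $T\cup\{\infty\}$ which is at least $h$. Let $\Phi_T$ be $U_b$ with $b_j=1/\lceil h_j\rceil_T$, and put
$$\alpha_r(\eta)=\max_{T\subset\{h_2,\dots,h_m\},\ |T|\le r}\ \ \min_{U(y)\ge\eta}\Phi_T(y).$$

**Theorem 7.1** (A given number of steps).

(i) *Let $t_1\ge\dots\ge t_r>0$, $T=\{t_1,\dots,t_r\}$ and $1\le\ell<M$. The schedule* (14) *with $\gamma_k=t_k^{-1}\log(M/\ell)$ satisfies*
$$q_N(y)\le C(\ell/M)^{\Phi_T(y)}+Ce^{-c\ell},\qquad y\in E.$$

(ii) *For any cooling schedule of length $N\ge2$ with at most $r$ steps, of arbitrary lengths, there is $T\subset\{h_2,\dots,h_m\}$ with $|T|\le r$ such that $q_N(y)\ge cN^{-\Phi_T(y)}$ for all $y$.*

(iii) *For fixed $r$, the infimum being taken over the schedules in* (ii),
$$\lim_{N\to\infty}-\frac{\log\inf q_N(U\ge\eta)}{\log N}=\alpha_r(\eta).$$
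*This equals $\alpha(\eta)$ as soon as $r\ge m-1$.*

**Corollary 7.2** (Geometric steps). *Let $\overline H\ge H_1$, $0<\underline h\le\overline H$, $\rho=(\overline H/\underline h)^{1/r}$ and $1\le\ell<M$. The schedule* (14) *with $\gamma_k=\rho^{k-1}\overline H^{-1}\log(M/\ell)$ satisfies*
$$q_N(y)\le C(\ell/M)^{\Phi^{\underline h}(y)/\rho}+Ce^{-c\ell},\qquad y\in E.$$

**Remarks.** (i) Take $0<\underline D\le D$, $\underline h=\eta\underline D$ and $\ell=d(1+\underline D^{-1}\log(M/d))$, where $M\ge d\ge1\vee c^{-1}$. This is the schedule of [5, Theorem 6.2]. The corollary and Lemma 2.2(iii) give
$$q_N(U\ge\eta)\le C(\ell/M)^{1/(\rho D)}.$$
This is the bound of that theorem without its factor $dr(\ell/d)^{1/\rho}$, and with the same uniformity in $V$.

(ii) With $\ell=(\log M)^2$, the exponent improves from $1/(\rho D)$ to $\rho^{-1}\min_{U\ge\eta}\Phi^{\underline h}$. If $\alpha(\eta)$ is finite and $\underline h$ is small enough, this is $\alpha(\eta)/\rho$.

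To state that a schedule cannot be improved without knowing the landscape, we use the families $(p_{\theta\beta})_{\beta\ge0}$, $\theta>0$. They satisfy (1) with rate function $\theta V$. Their depths and weights are $\theta h_j$ and $\theta W$, so they all have the same $\Phi$. We write $q_N^\theta$ for the corresponding probabilities.

**Theorem 7.3** (An optimal universal schedule). *Let $N\ge2$.*

(i) *The schedule* (14) *with $r=\lceil\log N\rceil$ and $\gamma_k=rk/(r+1-k)$ satisfies*
$$q_N(y)\le K\Big(\frac{\log N}N\Big)^{\Phi(y)}\ \text{ if }\Phi(y)<\infty,\qquad q_N(y)\le Ke^{-(\log N)^2/K}\ \text{ otherwise}.$$
*In particular, whenever $\alpha(\eta)<\infty$,*
$$\max_{x\in E}P\big(U(X_N)\ge\eta\mid X_0=x\big)\le K\Big(\frac{\log N}N\Big)^{\alpha(\eta)}.$$

(ii) *For any cooling schedule of length $N$, there is a set of $\theta\in[1,2]$ of Lebesgue measure at least $1/2$ on which*
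$$q_N^\theta(y)\ge c\Big(\frac{\log N}{8mN}\Big)^{\Phi(y)}\qquad\text{for all }y\in E.$$

**Remarks.** (i) Even when $\alpha(\eta)=1/D$, the power of the logarithm drops from $2(1+\varepsilon)(1+1/D)$ in [5, Theorem 6.3] to $1/D$, with fewer steps. The factor $K$ depends on $V$, as does the horizon from which that theorem applies.

(ii) Choose any one schedule for each $N$. The values of $\theta$ which belong to infinitely many of the sets in part (ii) form a set of measure at least $1/2$. So, if $\Phi(y)<\infty$, no triangular schedule achieves $o((\log N/N)^{\Phi(y)})$ at $y$ for all the landscapes $\theta V$, $1\le\theta\le2$.

**Proof of Theorem 7.1.** (i) If $h_j\le t_k$, then $Me^{-\gamma_kh_j}\ge\ell$. By (6), for $s\le\ell$,
$$b_j(s)\ge\frac{\log(M/\ell)}{\lceil h_j\rceil_T},\qquad\text{and so}\qquad U_{b(s)}\ge\Phi_T\log(M/\ell).$$
In Theorem 4.1, the values $s>\ell$ contribute at most $Ce^{-c\ell}$.

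(ii) The numbers $b_j(1)$, $j\ge2$, take at most $r$ nonzero values. For each such value $\gamma$, put in $T$ the largest $h_i$ with $b_i(1)=\gamma$. If $b_j(1)=\gamma$, then $\lceil h_j\rceil_T\le h_i$, and $\gamma h_i\le\log N$ by (5). Hence $b_j(1)\le\log N/\lceil h_j\rceil_T$ for every $j\ge2$. We conclude by Theorem 5.1 with $s=1$.

(iii) Part (ii) bounds the upper limit by $\alpha_r(\eta)$. For the lower limit, apply (i) with $\ell=(\log N)^2$ to a nonempty maximizing set $T$, repeating values if $|T|<r$. If $0\in T$, first replace $0$ by a small $t>0$. The resulting exponents increase to $\Phi_T$ as $t\downarrow0$. The last assertion holds because $\Phi_T\le\Phi$, with equality when $T=\{h_2,\dots,h_m\}$. □

**Proof of Corollary 7.2.** Take $t_k=\overline H\rho^{1-k}$ in Theorem 7.1(i), so that $t_r=\rho\underline h$. For $j\notin B$, Lemma 2.2(ii) gives $h_j\le\overline H$, and therefore $\lceil h_j\rceil_T\le\rho(h_j\vee\underline h)$. Both $\Phi_T$ and $\Phi^{\underline h}$ vanish on $B$. By induction in (3), $\Phi_T\ge\Phi^{\underline h}/\rho$. □

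**Proof of Theorem 7.3.** (i) By enlarging $K$, we may assume that $r>1/h_j$ for all positive depths. Let $1\le s\le M$. If $h_j=0$, (6) gives $b_j(s)\ge\gamma_r=r^2\ge(\log M)^2$.

If $h_j>0$, put $t=h_j^{-1}\log(M/s)$, so that $0\le t\le r/h_j<\gamma_r$. With $\gamma_0=0$, choose $0\le k<r$ such that $\gamma_k\le t<\gamma_{k+1}$. Then $b_j(s)\ge\gamma_k$, by (6) if $k\ge1$ and trivially if $k=0$. Moreover
$$\gamma_{k+1}-\gamma_k=\frac{r(r+1)}{(r-k)(r+1-k)}\le2\Big(\frac{r+1}{r+1-k}\Big)^2=2\Big(1+\frac{\gamma_k}r\Big)^2\le2\Big(1+\frac1{h_j}\Big)^2.$$
Hence
$$h_jb_j(s)\ge\log M-\log s-2h_j(1+1/h_j)^2.$$
Lemma 6.2 applies with a number $K_0$ depending only on $V$. We conclude because $M\ge N/(6\log N)$.

(ii) Put $L=8mN/\log N$, so that $\log L\ge\frac12\log N$. Consider
$$S(\theta)=\sum_{j=2}^m\sum_{n=1}^Ne^{-\theta\beta_nh_j}\,\mathbf 1\{\theta\beta_nh_j>\log L\}.$$
A term of this sum vanishes on $[1,2]$ unless $\beta_nh_j>\frac12\log L$. In that case its integral over $[1,2]$ is at most
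$$\frac1{L\beta_nh_j}\le\frac4{L\log N}=\frac1{2mN}.$$
So $\int_1^2S\le1/2$, and $S(\theta)<1$ on a set of measure at least $1/2$.

Take $\theta$ in this set, and let $b^\theta_j(1)$ be the freezing inverse temperatures for $\theta V$. If $\theta h_jb_j^\theta(1)>\log L$ for some $j\ge2$, then the terms of $S(\theta)$ with this $j$ and with $\beta_n\ge b_j^\theta(1)$ add up to at least $1$, which is impossible. Hence $b_j^\theta(1)\le\log L/(\theta h_j)$ for all $j\ge2$. Theorem 5.1 with $s=1$ gives $q_N^\theta(y)\ge cL^{-\Phi(y)}$. □

## 8. Conclusion.

For the worst initial point, the law of generalized simulated annealing is governed by the freezing temperatures of the states and by the recursion (3). The best probability of failure at level $\eta$ is of order $N^{-\alpha(\eta)}$ when the depths are known. Not knowing them costs a factor $\log N$ in the number of iterations, and $\lceil\log N\rceil$ temperature steps of equal length then suffice.

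Two restrictions should be kept in mind. The lower bounds concern schedules in which the temperature never rises. Also, as in [5], the constants grow very fast with $|E|$. The results thus give the exact dependence on the horizon and on the level, but they do not give usable running times on large state spaces.
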